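# The Price of Homogeneity: A Square-Root Saving in Dimension that Neural Metrics Miss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned distance is often a norm of the difference between two embeddings. Norms are homogeneous, which the triangle inequality does not require, and the Neural Metrics of Pitis et al. (2020) relax this constraint with concave activations. We ask how much such a relaxation can gain. We replace norms by *soft norms*: subadditive functions that are non-decreasing, and grow at most proportionally, along each ray. We prove that every $N$-point metric space embeds with distortion $1+\varepsilon$ into a soft norm of dimension $O(\sqrt N/\varepsilon)$, chosen for that space. Norms are known to need dimension $\Omega(N)$. The exponent $1/2$ is optimal as $\varepsilon\to0$: dimension $\Omega(\sqrt{N/\log N})$ is necessary at $\varepsilon=1/\log_2N$. Neural Metrics do not realize this saving. Even with concave activations nested to any depth, they need dimension $\Omega(N)$ for each fixed distortion below 2, on spaces that a soft norm represents exactly in $\mathbb R^4$. Their worst-case approximation factor for soft norms on $\mathbb R^n$ lies between $n/2$ and $n$. The saving requires symmetric distances, and concerns dimension rather than parameter count or running time.

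## 1 Introduction

Deep metric learning commonly models a distance as $F(\phi(y)-\phi(x))$, with an encoder $\phi:\mathcal X\to\mathbb R^n$ and a head $F$. If $F$ is subadditive, the triangle inequality holds by construction. Pitis et al. (2020) introduced Deep Norms and Wide Norms as trainable heads and studied their universality for norms. They also observed that homogeneity is not needed for a metric, and removed it in their Neural Metrics by applying concave activations before pooling. They left the asymptotic distortion of these architectures as a question.

With enough latent dimensions, these heads represent every finite quasi-metric (Wang and Isola, 2022). The issue is therefore dimension, and for norms there is a classical obstruction. For every fixed $D<2$, some $N$-point metrics need dimension $\Omega(N)$ for distortion $D$, even if the norm is chosen to suit the metric (Arias-de-Reyna and Rodríguez-Piazza, 1992; Matoušek, 1996).

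A head that is not homogeneous can behave very differently. Fix many generic lines in $\mathbb R^n$, and charge a flat fare for travelling any distance parallel to one of them. A typical destination costs $n$ fares, although it is a convex combination of destinations that cost one. The balls of this metric are far from convex, so the arguments for norms do not apply to it.

How much dimension can be saved by giving up homogeneity, and do concave activations achieve the saving?

We give three results, in terms of the soft norms defined in Section 2.

1. **A construction.** Every $N$-point metric embeds with distortion $1+\varepsilon$ into some soft norm of dimension $O(\sqrt N/\varepsilon)$. For each fixed integer $j\ge2$ and fixed $\varepsilon$, distortion $(2j-1)(1+\varepsilon)$ is possible in dimension $O(N^{1/(j+1)}\log N)$. Matoušek's bound for norms has exponent $1/j$ (Theorem 3).
2. **A lower bound that matches as $\varepsilon\to0$.** For fixed $0<\varepsilon<1$, subadditive heads that are monotone along rays need dimension $\Omega(N^{(1-\varepsilon)/2})$ for distortion $1+\varepsilon$ in the worst case. At $\varepsilon=1/\log_2N$, the optimal dimension is $\sqrt N$ up to logarithmic factors (Theorem 4).
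3. **Limits of concave activations.** Neural Metrics of any depth and width remain subject to the $\Omega(N)$ bound for norms (Theorem 2). Their worst-case approximation factor for soft norms on $\mathbb R^n$ is between $n/2$ and $n$. It is exactly $n$ for symmetric targets and symmetric components (Theorem 1).

## 2 Modeling Soft Norms

### 2.1 Preliminaries

For $F:\mathbb R^n\to\mathbb R^+$ with $F(0)=0$, we keep the axiom labels of Pitis et al. and replace their positive homogeneity axiom **N2** by two of its consequences.

- **N1** (Positive definiteness). $F(z)>0$ for $z\ne0$.
- **N2a** (Ray monotonicity). $F(tz)\le F(z)$ for $0\le t\le1$.
- **N2b** (Subhomogeneity). $F(tz)\le tF(z)$ for $t\ge1$.
- **N3** (Subadditivity). $F(z+z')\le F(z)+F(z')$.
- **N4** (Symmetry). $F(-z)=F(z)$.

A **soft norm** is a continuous $F$ satisfying **N2a**, **N2b** and **N3**. It is **proper** if it also satisfies **N1** and **N4**. Proper soft norms induce translation-invariant metrics, and are examples of the F-norms of functional analysis (Rolewicz, 1985).

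A finite (quasi-) metric space $(\mathcal X,d)$ **embeds into $F$ with distortion $D$** if, after rescaling $F$, some $\phi:\mathcal X\to\mathbb R^n$ satisfies
$$d(x,y)/D\le F(\phi(y)-\phi(x))\le d(x,y)\qquad\text{for all }x,y.\tag{1}$$
Both $\phi$ and $F$ may depend on the space. We write $N=|\mathcal X|\ge2$ and $\operatorname{clip}(t)=\min(1,\max(0,t))$. Proofs omitted from the main text are in Appendix A.

### 2.2 Nested Neural Metrics

A Neural Metric applies concave activations to asymmetric semi-norms and pools the results by a max, a mean or a MaxMean. Our lower bounds allow this step to be repeated.

The **nested Neural Metrics** form the smallest class that contains all asymmetric semi-norms and is closed under two operations:

- *Activation:* $H\mapsto f\circ H$, where $f:\mathbb R^+\to\mathbb R^+$ is continuous, non-decreasing and concave, with $f(0)=0$.
- *Pooling:* $(H_1,\dots,H_k)\mapsto g(H_1,\dots,H_k)$, where $g$ is an asymmetric semi-norm that is monotone in the positive orthant.

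By induction, all of these are soft norms. We say $H$ has **symmetric components** if its initial semi-norms are symmetric, as in a symmetric Wide Norm.

A norm has a supporting linear functional at every point. Nested Neural Metrics retain a randomized form of this property, with no loss from depth.

**Lemma 1 (Clipped support).** *Let $H$ be a nested Neural Metric with $H(x)>0$. There is a finitely supported random linear functional $\ell$ with $\ell(x)=1$ such that*
$$H(z)\ge H(x)\,\mathbb E\operatorname{clip}(\ell(z))\qquad\text{for all }z.$$
*If $H$ has symmetric components, $\ell(z)$ may be replaced by $|\ell(z)|$.*

*Proof.* For a semi-norm, use a normalized supporting functional at $x$.

For an activation, keep the same $\ell$. With $t=\mathbb E\operatorname{clip}(\ell(z))\in[0,1]$, we have $f(H(z))\ge f(tH(x))\ge tf(H(x))$.

For pooling, put $y_i=H_i(x)$ and choose $p$ with $\langle p,\cdot\rangle\le g$ and $\langle p,y\rangle=g(y)$. Replacing $y_i$ by zero and using monotonicity shows that $p_iy_i\ge0$. For $y_i>0$, let $\ell_i$ be the functional for $H_i$ and let $t_i=\mathbb E\operatorname{clip}(\ell_i(z))$. Otherwise let $t_i=0$. Then
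$$H(z)\ge g\big((t_iy_i)_i\big)\ge\sum_ip_iy_it_i.$$
Take $\ell=\ell_i$ with probability $p_iy_i/g(y)$. The symmetric case is identical. ∎

### 2.3 Approximation of Soft Norms

Universal approximation of norms does not extend to soft norms.

**Theorem 1 (Approximation factor).** *Let $n\ge2$.*

*(a) For every soft norm $F$ on $\mathbb R^n$ and finite set $S$, a Neural Metric $H$ with one activation layer and max pooling satisfies $H\le F$ everywhere and $H\ge F/n$ on $S$. If $F$ is symmetric, $H$ can have symmetric components.*

*(b) For every $0<\lambda<n$, there are a proper soft norm $F$ and a finite set $S$ such that no nested Neural Metric with symmetric components satisfies $F/\lambda\le H\le F$ on $S$. For $\lambda<n/2$, this holds for all nested Neural Metrics.*

Part (a) follows from Carathéodory's theorem. Part (b) applies Lemma 1 to the flat-fare example of the Introduction.

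### 2.4 Flow Norms

Our constructions add one operation to Neural Metrics: minimization over the preimages of a linear map.

Orient each pair $e=(x,y)$ of distinct points of a metric space $\mathcal X$. Write $d_e=d(x,y)$ and $\Delta f(e)=f(y)-f(x)$. A **flow** is any real vector $c=(c_e)$, where reversing $e$ negates $c_e$. We call $c$ **$(u,v)$-balanced for $f$** if
$$\sum_ec_e\,\Delta f(e)=f(v)-f(u).$$
For $M\ge1$, let
$$\kappa_M(t)=\max\big(|t|,\min(1,M|t|)\big),\qquad \operatorname{cost}_M(c)=\sum_ed_e\,\kappa_M(c_e).$$
The limit $\operatorname{cost}_\infty$ charges $d_e\max(1,|c_e|)$ for each pair with $c_e\ne0$. Under this cost, a pair is paid for in full however little it carries.

Given $\phi:\mathcal X\to\mathbb R^n$ and finite $M$, the **Flow Norm** on the span of the vectors $\Delta\phi(e)$ is
$$F_{\phi,M}(z)=\min\Big\{\operatorname{cost}_M(c):\sum_ec_e\,\Delta\phi(e)=z\Big\}.\tag{2}$$

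**Proposition 1.** *$F_{\phi,M}$ is a proper soft norm, and $F_{\phi,M}(\phi(v)-\phi(u))\le d(u,v)$ for all $u,v$.*

*Proof.* The function $\kappa_M$ satisfies **N2a**, **N2b**, **N3** and **N4**, and these pass to (2). The bound $\kappa_M(t)\ge|t|$ gives attainment of the minimum and **N1**. The bound $\kappa_M(t)\le M|t|$ gives $F_{\phi,M}(z)=O(\|z\|_2)$, and continuity then follows from **N3**. For the last claim, send one unit along $(u,v)$. ∎

If the span is a proper subspace, we extend $F_{\phi,M}$ to $\mathbb R^n$ by adding a norm on a complement.

**Proposition 2.** *A finite metric space with integer distances and diameter at most $n$ embeds isometrically into a Flow Norm on $\mathbb R^n$.*

## 3 Modeling Metrics

We now let the encoder vary. Table 1 summarizes the results.

| Head | Metrics, fixed distortion $1+\varepsilon\in(1,2)$ | Quasi-metrics, any finite distortion |
|---|---|---|
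| Asymmetric semi-norm | $\Theta_\varepsilon(N)$ (known) | $\Theta(N)$ |
| Nested Neural Metric | $\Theta_\varepsilon(N)$ | $\Theta(N)$ |
| Soft norm | $O(\sqrt N/\varepsilon)$ and $\Omega_\varepsilon(N^{(1-\varepsilon)/2})$ | $\Theta(N)$ |

**Table 1:** Worst-case latent dimension for $N$ points. The linear upper bounds come from Fréchet's formula $d(x,y)=\max_w(d(w,y)-d(w,x))_+$.

### 3.1 Neural Metrics Need Linear Dimension

Lemma 1 lets us extend the sign-pattern method of Arias-de-Reyna and Rodríguez-Piazza (1992) and Matoušek (1996) to heads whose balls need not be convex.

**Theorem 2 (Lower bound for Neural Metrics).** *Let $g\ge4$ be even and $1\le D<g/2$. Let $G$ be a bipartite graph with $V$ vertices, $E\ge1$ edges and no cycle shorter than $g$. There is a metric space on $2V$ points that embeds isometrically into a Flow Norm on $\mathbb R^g$, but whose distortion-$D$ embeddings into nested Neural Metrics all have dimension at least $cE/V$. Here $c>0$ depends only on $D/g$.*

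Complete bipartite graphs give the separation of dimension $4$ from dimension $\Omega(N)$ for each fixed $D<2$.

### 3.2 Flow Norms Need Only Square-Root Dimension

Proposition 2 works because a cheap flow uses few pairs, and generic coordinates detect every sparse failure of flow conservation. In a general metric, a cheap flow can use very many short pairs. The next theorem handles this with no assumption on the distances.

**Theorem 3 (Upper bound for soft norms).** *Let $0<\varepsilon\le1$ and $D\ge1$, and let $1\le k\le N$ be an integer. Suppose every metric space with at most $N/k$ points embeds into $\ell_\infty^m$ with distortion $D$, where $m\ge1$. Then every $N$-point metric space embeds with distortion $(1+\varepsilon)D$ into a Flow Norm of dimension at most*
$$m+k(34D/\varepsilon)^2+1.$$
*In particular:*

*(a) dimension $103\sqrt N/\varepsilon$ suffices for distortion $1+\varepsilon$;*

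*(b) for each integer $j\ge2$, dimension $O_{j,\varepsilon}(N^{1/(j+1)}\log N)$ suffices for distortion $(2j-1)(1+\varepsilon)$.*

The encoder has two blocks of coordinates. Call a pair **short** if $d_e\le\tau$ and **long** otherwise. The **$\tau$-clusters** are the connected components of the graph of short pairs. In the limit, the first block enforces conservation on every cluster, and it does so for all $\tau$ with the same coordinates.

**Lemma 2 (Separated scales).** *For every integer $K\ge1$, there are maps $\psi_\Lambda:\mathcal X\to\mathbb R^{K+1}$, $\Lambda=2,3,\dots$, with the following property. Fix $u\ne v$ and $\tau>0$, and suppose $c^\Lambda\to c$ along a sequence $\Lambda\to\infty$. Suppose each $c^\Lambda$ is $(u,v)$-balanced for $\psi_\Lambda$ and has $|c^\Lambda_e|\ge\Lambda^{-N}$ on at most $K$ long pairs. Then $c$ is $(u,v)$-balanced for every function that is constant on $\tau$-clusters.*

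The second block handles regions with many points. Let $r(x)$ be the least radius of a closed ball about $x$ containing at least $k$ points. Scan the points in order of increasing $r(x)$, and keep $x$ if its ball is disjoint from those already kept. The resulting **landmark set** $\mathcal L$ satisfies
$$|\mathcal L|\le N/k,\qquad d(x,\mathcal L)\le2r(x)\quad\text{for all }x.\tag{3}$$
This is the density net of Chan et al. (2006).

**Lemma 3 (Balanced flows are expensive).** *Let $0<\delta\le1/3$ and $D\ge1$. Let $f_1,\dots,f_m$ be 1-Lipschitz functions on $\mathcal X$ with $\max_i|f_i(w)-f_i(w')|\ge d(w,w')/D$ for all $w,w'\in\mathcal L$. Put $R=d(u,v)>0$ and $\tau=\delta^2R/k$. If $c$ is $(u,v)$-balanced for every $f_i$ and every function constant on $\tau$-clusters, then*
$$\operatorname{cost}_\infty(c)\ge(1/D-16\delta)R.$$

The proof follows the flow out of $u$, and backwards from $v$, until it comes close to landmarks. The flow may split on the way, so that no single landmark accounts for all of it. A split flow, however, pays for unused capacity on at least two pairs at once. A cut argument shows that this payment covers the loss from following just one branch.

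### 3.3 The Exponent One Half Is Optimal

The next bound assumes neither **N2b** nor symmetry nor continuity of the head.

**Theorem 4 (Lower bound for soft norms).** *Consider heads $F:\mathbb R^n\to\mathbb R^+$ with $F(0)=0$ that satisfy **N2a** and **N3**. For all sufficiently large $N$:*

*(a) some $N$-point metric needs $n=\Omega(\sqrt{N/\log N})$ for distortion $1+1/\log_2N$;*

*(b) for a fixed integer $L\ge1$ and fixed $1\le D<1+1/L$, some $N$-point metric needs $n=\Omega_{L,D}(N^{L/(2L+1)})$ for distortion $D$.*

For fixed $0<\varepsilon<1$, take $L=\lceil1/\varepsilon\rceil-1$. Then $\varepsilon<1/L$ and $L/(2L+1)\ge(1-\varepsilon)/2$, which gives the bound in Table 1.

The proof first restores convexity by subdividing edges.

**Lemma 4 (Subdivision).** *Let $G$ be a finite connected graph with unit edges, and replace each edge by a path of $m$ edges of length $1/m$. Suppose $\phi$ embeds the resulting metric as in (1), with $F$ as in Theorem 4. Then some norm on the span of the differences $\phi(y)-\phi(x)$ satisfies*
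$$d(x,y)/D-n/m\le\|\phi(y)-\phi(x)\|\le d(x,y).$$

*Proof.* Let $\|z\|$ be the minimum of $\frac1m\sum_e|c_e|$ over representations $z=\sum_ec_e\Delta\phi(e)$ by edges of the subdivision. Shortest paths give the upper bound. This linear program has an optimal solution with at most $n$ non-zero coefficients. By **N2a** and **N3**,
$$F(z)\le\frac1m\sum_e\lceil|c_e|\rceil\le\|z\|+\frac nm.\qquad∎$$

Subdivision creates about $m$ points per edge, so we need a graph with few edges that is still hard for norms. We use a double cover of a butterfly network. It has $O(B\log B)$ edges, and its geodesics encode a $B\times B$ Hadamard matrix.

### 3.4 Asymmetric Distances

Symmetry of the data is essential to Theorem 3. As in Pitis et al., a quasi-metric may vanish on distinct points.

**Proposition 3.** *Some $N$-point quasi-metrics with values in $\{0,1\}$ need dimension $\Omega(N)$ to embed with any finite distortion into a head as in Theorem 4.*

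### 3.5 Computational Considerations

Theorem 3 is a statement about dimension. The head (2) stores all pairwise distances, and the coordinates of Lemma 2 have an exponentially large range. Evaluating (2) is a non-convex problem, for which we claim no efficient algorithm. Our lower bounds also allow unlimited parameters, precision and computation, so these freedoms alone do not explain the gap between Theorems 2 and 3.

## 4 Discussion and Other Related Work

The closest earlier results concern embeddings into a normed space chosen for the metric. Johnson et al. (1987) obtained dimension $N^{O(1/D)}$ for fixed distortion $D$. Matoušek (1996) obtained $O(jN^{1/j}\log N)$ at distortion $2j-1$, and proved lower bounds from graphs of high girth. Naor (2018) surveys the area, and Altschuler and Tikhomirov (2025) settle the range $D=\Omega(\log N)$. Theorem 2 extends the girth lower bound to a larger class of targets. Theorem 3 shows that its linear case fails once homogeneity is weakened to **N2a** and **N2b**. We know of no earlier dimension bounds of this kind for F-normed targets.

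Several ingredients are borrowed. With $|t|$ in place of $\kappa_M$, formula (2) is a quotient of the transportation norm of Arens and Eells (1956). Treating dense regions by landmarks and sparse regions directly is familiar from distance oracles (Thorup and Zwick, 2005). Recovering sparse vectors from generic measurements is standard (Donoho and Elad, 2003). The rounding in Lemma 4 is of Shapley–Folkman type (Starr, 1969), and Theorem 4 ends with the usual spectral bound for matrices that approximate a Hadamard matrix (Krause, 1996). Lemma 1 and Theorem 1 parallel the distinction between fractionally subadditive and subadditive set functions (Feige, 2009).

Three questions remain open. We do not know whether exact isometry is possible in dimension $o(N)$. For fixed $\varepsilon$, our exponents $(1-\varepsilon)/2$ and $1/2$ do not quite meet. For asymmetric components, Theorem 1 leaves a factor of two.

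## 5 Conclusion

Weakening homogeneity reduces the dimension of nearly isometric embeddings of $N$-point metrics from order $N$ to about $\sqrt N$. As the distortion tends to one, no ray-monotone subadditive head achieves a smaller exponent. Concave activations and pooling do not reach this bound at any depth, while one minimization over linear preimages does. Whether a tractable form of that operation keeps the saving is a natural next question.

## Appendix A: Proofs

### A.1 Theorem 1 (Approximation factor)

**(a)** Fix $x$ with $R=F(x)>0$, and let $U=\{z:F(z)<R/n\}$. This is an open neighborhood of $0$.

Write a point $y\in\operatorname{conv}U$ as a convex combination of finitely many $z_i\in U$. Among its representations by non-negative combinations of these vectors, minimize the sum of the coefficients. A basic optimal solution has at most $n$ non-zero coefficients, each at most 1. By **N2a** and **N3**, $F(y)<R$.

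Thus $x$ lies outside the open convex set $\operatorname{conv}U$, and there is a linear functional $\ell_x$ with $\ell_x<1$ on $U$ and $\ell_x(x)=1$. If $\ell_x(z)\ge1$, then $F(z)\ge R/n$. If $0<\ell_x(z)<1$, then **N2b** gives
$$F(z)\ge\ell_x(z)\,F(z/\ell_x(z))\ge\ell_x(z)R/n.$$
Hence $(F(x)/n)\operatorname{clip}(\ell_x(z))\le F(z)$ for all $z$. The left side is a concave activation of the asymmetric semi-norm $\max(0,\ell_x(z))$, and it equals $F(x)/n$ at $x$.

Take the maximum of these functions over $x\in S$ with $F(x)>0$, or take $H=0$ if there is no such $x$. For symmetric $F$, use $|\ell_x|$.

**(b)** Choose $z_0,\dots,z_m\in\mathbb R^n$, with $m\ge n$, so that any $n$ of them are linearly independent. Define
$$F(z)=\inf\Big\{\sum_{i=1}^m\min(1,|c_i|):z=\sum_{i=1}^mc_iz_i\Big\}.$$
This function inherits **N2a**, **N2b**, **N3** and **N4** from $\min(1,|t|)$. It lies between positive multiples of $\min(1,\|z\|_2)$ and $\|z\|_2$, so it is a proper soft norm. Also, $F(tz_i)\le1$ for all real $t$ and $i\ge1$.

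Let $x=sz_0$. For large $s$, its distance from the span of any $n-1$ of $z_1,\dots,z_m$ exceeds $\sum_i\|z_i\|_2$. Every representation of $x$ then has at least $n$ coefficients of modulus at least 1. Thus $F(x)\ge n$.

Choose $T$ at least as large as the $\ell_1$ norm of the coordinates of $x$ in every basis drawn from $z_1,\dots,z_m$. If $\ell(x)=1$, each such basis contains a vector with $|\ell(Tz_i)|\ge1$. So this inequality holds for at least $m-n+1$ indices.

Let $S=\{x,\pm Tz_1,\dots,\pm Tz_m\}$, and suppose $H\le F$ on $S$ and $H(x)>0$. Averaging Lemma 1 over the points $\pm Tz_i$ gives
$$1\ge H(x)\,\frac{m-n+1}{2m}.$$
With symmetric components, the denominator is $m$. As $m\to\infty$, the resulting lower bounds on $F(x)/H(x)$ tend to $n/2$ and $n$, respectively. ∎

### A.2 Proposition 2

Choose $\phi:\mathcal X\to\mathbb R^n$ so that, whenever a set $S$ of at most $n-1$ pairs does not connect $u$ to $v$,
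$$\phi(v)-\phi(u)\notin\operatorname{span}\{\Delta\phi(e):e\in S\}.\tag{4}$$
Almost every $\phi$ works. Indeed, translating the $S$-component of $v$ moves the left side freely and leaves the proper subspace on the right unchanged.

Suppose a flow is $(u,v)$-balanced for $\phi$ and has $\operatorname{cost}_M(c)<d(u,v)$. The pairs with $|c_e|\ge1/M$ have total length less than $d(u,v)\le n$. They therefore number at most $n-1$ and do not connect $u$ to $v$. The remaining pairs contribute $O(1/M)$ to $\sum_ec_e\Delta\phi(e)$. There are finitely many triples $(S,u,v)$, so this contradicts (4) for large $M$. Proposition 1 supplies the upper bound. ∎

### A.3 Theorem 2 (Lower bound for Neural Metrics)

We use Warren's theorem (1968): $p$ real polynomials of degree at most $t$ in $K\le p$ variables have at most $(4etp/K)^K$ strict sign patterns.

**The space.** Let $A$ and $B$ be the sides of $G$, and assign signs $s_{ab}$ to its edges. Replace each vertex $x$ by $x^+$ and $x^-$. For each edge $ab$ and each sign $\sigma$, join $a^\sigma$ to $b^{\sigma s_{ab}}$. Let $d$ be the minimum of $g$ and the graph distance. Proposition 2 embeds this space isometrically in dimension $g$.

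A path from $a^-$ to $a^+$ projects to a closed walk in $G$ whose signs have product $-1$. Such a walk cannot be supported on a tree, so it has length at least $g$. Hence $d(a^-,a^+)=g$.

**Half-spaces that predict the signs.** Suppose (1) holds for a nested Neural Metric on $\mathbb R^n$, and put $\gamma=1-2D/g>0$. For $a\in A$, apply Lemma 1 at $\phi(a^+)-\phi(a^-)$. Draw $\theta$ uniformly from $(0,1)$, independently of $\ell$, and let
$$h(y)=\mathbf 1\big[\ell(\phi(y)-\phi(a^-))>\theta\big].$$
Almost surely no point lies on the threshold. We have $h(a^+)=1$ and $h(a^-)=0$. Moreover,
$$\Pr[h(y)=1,\ h(y')=0]\le\mathbb E\operatorname{clip}\big(\ell(\phi(y)-\phi(y'))\big)\le D\,d(y',y)/g.$$
For a neighbor $b$ of $a$, apply this to the two lifts of the edge $ab$. It gives $\mathbb E[h(b^{s_{ab}})-h(b^{-s_{ab}})]\ge\gamma$. We can therefore fix one outcome $h_a$ for each $a$ so that
$$\sum_{ab}s_{ab}\big(h_a(b^+)-h_a(b^-)\big)\ge\gamma E.\tag{5}$$

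**Counting.** The $2E$ values $h_a(b^\pm)$ form a strict sign pattern of quadratic polynomials. The variables are the coefficients of one affine function for each $a$, and the coordinates of the points $\phi(b^\pm)$. There are at most $2Vn$ of them.

Choose $\beta\in(0,1)$ with $\beta\ln(16e/\beta)<\gamma^2/2$, and let $n_0=\lfloor\beta E/(2V)\rfloor$. If $n_0=0$, the claim holds with $c=\beta/2$ because $n\ge1$.

Otherwise, Warren's theorem bounds the number of patterns in dimension $n_0$, which include those in smaller dimensions, by $(16e/\beta)^{\beta E}$. For uniformly random signs, a fixed pattern satisfies (5) with probability at most $e^{-\gamma^2E/2}$, by Hoeffding's inequality. A union bound gives signs for which no pattern does. For these signs, $n\ge n_0+1>\beta E/(2V)$. ∎

### A.4 Lemma 2 (Separated scales)

The spaces of functions constant on $\tau$-clusters are nested as $\tau$ varies. Choose a basis $h_1,\dots,h_N$ of $\mathbb R^{\mathcal X}$ in which each of them is spanned by a final segment $h_{j+1},\dots,h_N$, with $0\le j<N$. Write $h=(h_1,\dots,h_N)$, and let $\Pi_j$ be the projection onto the coordinates after $j$.

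Let $\mathcal W$ be the family of subspaces $\Pi_j\operatorname{span}\{\Delta h(e):e\in S\}$, over all $j$ and all sets $S$ of at most $K+1$ pairs. This family is finite and does not depend on $\Lambda$.

Put $T_\Lambda=\operatorname{diag}(\Lambda,\Lambda^2,\dots,\Lambda^N)$. There is a constant $C$, independent of $\Lambda$, and there are $(K+1)\times N$ matrices $\Gamma_\Lambda$ with
$$\|\Gamma_\Lambda\|_{\rm op}\le C,\qquad\|\Gamma_\Lambda z\|_2\ge\|z\|_2/C\quad\text{for }z\in T_\Lambda W,\ W\in\mathcal W.\tag{6}$$
To see this, take a standard Gaussian matrix. Its least singular value on a non-zero subspace of dimension at most $K+1$ is almost surely positive, and its law depends only on that dimension. A union bound over $\mathcal W$ gives (6) with positive probability, for one large $C$ that serves all $\Lambda$.

Set $\psi_\Lambda=\Gamma_\Lambda T_\Lambda h$. Given $u,v,\tau$ and the flows $c^\Lambda$, let $j$ correspond to $\tau$ and define
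$$y^\Lambda=\sum_ec_e^\Lambda\Delta h(e)-\big(h(v)-h(u)\big).$$
These vectors are bounded, and $\Gamma_\Lambda T_\Lambda y^\Lambda=0$. Let $S$ be the set of long pairs with $|c_e^\Lambda|\ge\Lambda^{-N}$, and put
$$y'=\Pi_j\Big(\sum_{e\in S}c_e^\Lambda\Delta h(e)-\big(h(v)-h(u)\big)\Big),\qquad y''=y^\Lambda-y'.$$
Then $y'$ belongs to a member of $\mathcal W$.

Short pairs have $\Pi_j\Delta h(e)=0$, so $\Pi_jy''=O(\Lambda^{-N})$. The first $j$ coordinates of $y''$ are bounded. Therefore $\|T_\Lambda y''\|_2=O(\Lambda^j)$, and (6) gives
$$\Lambda^{j+1}\|y'\|_2\le\|T_\Lambda y'\|_2\le C\|\Gamma_\Lambda T_\Lambda y'\|_2=C\|\Gamma_\Lambda T_\Lambda y''\|_2=O(\Lambda^j).$$
It follows that $\Pi_jy^\Lambda\to0$. So $c$ is balanced for $h_{j+1},\dots,h_N$, and hence for their span. ∎

### A.5 Lemma 3 (Balanced flows are expensive)

We may assume $\operatorname{cost}_\infty(c)\le R$. Orient the pairs in the support so that $c_e>0$. An **arc** is a support pair whose ends lie in different clusters. The arcs have total length at most $\operatorname{cost}_\infty(c)$.

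Call a point **dense** if $r(x)\le\delta R$. A cluster is dense if it contains a dense point, and **sparse** otherwise. Write $[x]$ for the cluster of $x$.

**Step 1: short steps contribute little.** A **route** is a simple path whose steps are arcs or short pairs, and which visits at most one dense point. Its short steps need not be in the support of $c$. We claim that they have total length at most $2\delta R$.

Any $k$ consecutive steps visit $k+1$ points, and one of their two endpoints is not dense. Their total length therefore exceeds $\delta R$. If the route has $q$ steps, then
$$(q/k-1)\,\delta R\le R+q\tau=R+(q/k)\,\delta^2R.$$
Rearranging gives $q\tau\le\delta R(1+\delta)/(1-\delta)\le2\delta R$, as claimed.

Suppose a directed path of arcs, possibly empty, leads from $[u]$ to $[v]$ and all its clusters are sparse. Take it to be simple, and join its arcs by short steps inside the clusters. This gives a route from $u$ to $v$. Its arcs have total length at least $R-2\delta R$, which proves the lemma. From now on, assume there is no such path.

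**Step 2: two paths with little unused capacity.** For support pairs, put
$$a_e=d_e\max(0,1-c_e),$$
and write $a(S)=\sum_{e\in S}a_e$.

Let $\mathcal U$ consist of the clusters reachable from $[u]$ by directed paths whose clusters are all sparse. It is empty if $[u]$ is dense. Define $\mathcal V$ in the same way, working backwards from $[v]$. Let $E_u$ be the arcs with tail in $\mathcal U$, and $E_v$ the arcs with head in $\mathcal V$. Our assumption gives
$$[v]\notin\mathcal U,\qquad[u]\notin\mathcal V,\qquad E_u\cap E_v=\emptyset.$$

We claim that a simple directed path $P\subseteq E_u$ leads from $[u]$ to a dense cluster and satisfies
$$2a(P)\le a(E_u).\tag{7}$$
If $[u]$ is dense, take the empty path. Otherwise, consider any family $\mathcal S$ with $[u]\in\mathcal S\subseteq\mathcal U$. Balance for the indicator of its union shows that the arcs leaving $\mathcal S$ carry total flow at least 1. In particular some arc leaves $\mathcal U$, and it must enter a dense cluster.

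Let $P$ be a simple path of least $a$-weight in $E_u$ from $[u]$ to a dense cluster. For $0\le t<a(P)$, let $\mathcal S_t$ consist of the clusters at $a$-distance at most $t$ from $[u]$ along $E_u$. Then $[u]\in\mathcal S_t\subseteq\mathcal U$.

Every arc leaving $\mathcal S_t$ has $a_e>0$, and hence $c_e<1$. So at least two arcs leave $\mathcal S_t$. A given arc $e$ leaves $\mathcal S_t$ only for $t$ in an interval of length at most $a_e$. Integrating over $t$ proves (7).

Symmetrically, a simple path $P'\subseteq E_v$ leads from a dense cluster to $[v]$, with $2a(P')\le a(E_v)$. The paths $P$ and $P'$ have no arc in common, and
$$\sum_{e\notin P\cup P'}a_e\ge a(P\cup P').\tag{8}$$

Join the arcs of $P$ by short steps, and continue inside its last cluster until a dense point is first reached. This gives a route $Q$ from $u$ to a dense point $z$. In the same way, $P'$ gives a route $Q'$ from a dense point $z'$ to $v$.

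**Step 3: testing against a landmark function.** By (3), there are landmarks $w,w'$ within $2\delta R$ of $z,z'$, respectively. Choose $f\in\{\pm f_i\}$ with $f(w')-f(w)\ge d(w,w')/D$. Then
$$f(z')-f(z)\ge d(z,z')/D-8\delta R.\tag{9}$$

For a support pair, let $\sigma_e=d_e\max(1,c_e)-c_e\Delta f(e)$. Since $|\Delta f(e)|\le d_e$, checking the cases $c_e\ge1$ and $c_e<1$ gives
$$\sigma_e\ge a_e\qquad\text{and}\qquad\sigma_e\ge d_e-\Delta f(e)-a_e.$$
Use the second bound on $P\cup P'$ and the first elsewhere. By balance for $f$ and by (8),
$$\operatorname{cost}_\infty(c)=f(v)-f(u)+\sum_e\sigma_e\ge f(v)-f(u)+\sum_{e\in P\cup P'}\big(d_e-\Delta f(e)\big).$$

Each short step has $d_e-\Delta f(e)\le2d_e$. Step 1 and telescoping along $Q$ and $Q'$ therefore give
$$\sum_{e\in P}\big(d_e-\Delta f(e)\big)\ge d(u,z)-f(z)+f(u)-4\delta R,$$
$$\sum_{e\in P'}\big(d_e-\Delta f(e)\big)\ge d(z',v)-f(v)+f(z')-4\delta R.$$
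Combining these with (9),
$$\operatorname{cost}_\infty(c)\ge d(u,z)+d(z,z')/D+d(z',v)-16\delta R\ge R/D-16\delta R.\qquad∎$$

### A.6 Theorem 3 (Upper bound for soft norms)

Put $\delta=\varepsilon/(34D)$ and $K=\lfloor k/\delta^2\rfloor$. Embed $\mathcal L$ into $\ell_\infty^m$ as in (1). Extend each coordinate to a 1-Lipschitz function on $\mathcal X$ by $f_i(x)=\min_{w\in\mathcal L}(f_i(w)+d(w,x))$. With $\psi_\Lambda$ from Lemma 2, let
$$\phi_\Lambda=(f_1,\dots,f_m,\psi_\Lambda),\qquad F_\Lambda=F_{\phi_\Lambda,\Lambda^N}.$$
The dimension is at most $m+K+1$, and Proposition 1 gives the upper bound in (1).

We claim that, for all large $\Lambda$ and all $u\ne v$,
$$F_\Lambda(\phi_\Lambda(v)-\phi_\Lambda(u))\ge(1/D-17\delta)\,d(u,v).\tag{10}$$
Otherwise one pair violates (10) for infinitely many $\Lambda$. Put $R=d(u,v)$ and $\tau=\delta^2R/k$, and let $c^\Lambda$ be minimizing flows in (2).

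These flows cost less than $R$, so they are bounded. Pass to a subsequence with limit $c$. Each long pair with $|c^\Lambda_e|\ge\Lambda^{-N}$ costs more than $\tau$, so there are at most $\lfloor R/\tau\rfloor=K$ such pairs. By Lemma 2, $c$ is balanced for all functions constant on $\tau$-clusters. It is also balanced for each $f_i$, because every $c^\Lambda$ is.

If $c_e\ne0$, then $\kappa_{\Lambda^N}(c_e^\Lambda)\to\max(1,|c_e|)$. Hence $\operatorname{cost}_\infty(c)\le(1/D-17\delta)R$, contradicting Lemma 3. This proves (10). Finally,
$$1/D-17\delta=(1-\varepsilon/2)/D\ge1/\big((1+\varepsilon)D\big).$$

**(a)** If $\varepsilon\sqrt N<34$, then $N<34\sqrt N/\varepsilon$. Take the Fréchet coordinates $\phi(x)=(d(w,x))_{w\in\mathcal X}$. Balance for $d(u,\cdot)$ shows that their Flow Norm is isometric.

Otherwise take $k=\lceil\varepsilon\sqrt N/34\rceil\le\varepsilon\sqrt N/17$. The Fréchet embedding allows $D=1$ and $m\le N/k$. The dimension is at most $34\sqrt N/\varepsilon+68\sqrt N/\varepsilon+1\le103\sqrt N/\varepsilon$.

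**(b)** By Matoušek (1996), every metric space with $p\ge2$ points embeds with distortion $2j-1$ into $\ell_\infty^m$ with $m=O(jp^{1/j}\log p)$. Take $k=\lceil N^{1/(j+1)}\rceil$. ∎

### A.7 Theorem 4 (Lower bound for soft norms)

**The graph.** Let $q=2^r$ with $r\ge1$, let $\Sigma=\mathbb F_2^r$, and let $B=q^L$. The vertices of $G$ are the triples
$$(i,w,\sigma),\qquad-L\le i\le L,\quad w\in\Sigma^L,\quad\sigma\in\mathbb F_2.$$
For $1\le i\le L$ and $\eta=\pm1$, join
$$(\eta i,\,w,\,\sigma)\quad\text{to}\quad\big(\eta(i-1),\,w',\,\sigma+\langle w_i,w_i'\rangle\big)$$
whenever $w$ and $w'$ agree outside position $i$. There are $4LqB$ edges.

For $a,b\in\Sigma^L$, write $u_a=(-L,a,0)$, $v_a=(L,a,1)$ and $b^\sigma=(0,b,\sigma)$. Let $\langle a,b\rangle=\sum_i\langle a_i,b_i\rangle\in\mathbb F_2$. We need three facts.

1. The layer-monotone paths from $u_a$ to layer 0 end exactly at the points $b^{\langle a,b\rangle}$. Those from $v_a$ end exactly at the points $b^{1+\langle a,b\rangle}$. All these paths have length $L$.
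2. We have $d(u_a,v_a)\ge2L+2$. A path of length $2L$ would be monotone, which Fact 1 excludes, and every path between these vertices has even length.
3. We have $d(b^0,b^1)\le4$. Alternate between layers 0 and 1, changing the first letter as $b_1\to\alpha\to\beta\to\alpha'\to b_1$. The last coordinate changes by $\langle\alpha+\alpha',b_1+\beta\rangle$, which can be made equal to 1.

Every vertex has a path to layer 0, so Facts 1 and 3 show that $G$ is connected. Subdivide each edge into $B$ pieces. The resulting space has at most $4LqB^2+1\le5Lq^{2L+1}$ points.

**The rank bound.** Suppose this space embeds in dimension $n$ with distortion $1\le D<1+1/L$. Put $\gamma=(L+1)/D-L\in(0,1]$. We show that
$$n\ge\gamma^2B/16.\tag{11}$$
This is clear if $n>\gamma B$. Otherwise, Lemma 4 gives a norm for which $\phi$ is 1-Lipschitz and
$$\|\phi(v_a)-\phi(u_a)\|\ge(2L+2)/D-\gamma=2L+\gamma.$$
Let $\ell_a$ be a functional of dual norm 1 that attains this norm, and define
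$$A_{ab}=\ell_a\big(\phi(b^1)-\phi(b^0)\big).$$
The matrix $A$ has rank at most $n$. Fact 3 gives $|A_{ab}|\le4$, and Fact 1 gives $(-1)^{\langle a,b\rangle}A_{ab}\ge\gamma$.

The Hadamard matrix $W_{ab}=(-1)^{\langle a,b\rangle}$ has operator norm $\sqrt B$. Bounding the nuclear norm of $A$ by $\sqrt n$ times its Frobenius norm, we obtain
$$\gamma B^2\le\sum_{a,b}W_{ab}A_{ab}\le\sqrt B\cdot\sqrt n\cdot4B.$$
This is (11).

**Parameters.** Adding points cannot make a space easier to embed, so a space with at most $N$ points suffices.

For (b), take the largest power of two $q$ with $5Lq^{2L+1}\le N$. Then $B=\Omega_L(N^{L/(2L+1)})$.

For (a), take $q=2$ and the largest $L$ with $10L\cdot4^L\le N$. Then $B=\Omega(\sqrt{N/\log N})$. The distortion $D=1+1/(2L+1)$ is at least $1+1/\log_2N$, and it gives $\gamma=1/2$. ∎

### A.8 Proposition 3

By Alon et al. (1985), there are $p\times p$ sign matrices $(s_{ab})$ such that every real matrix with these strict signs has rank $\Omega(p)$. Form a directed graph on the $4p$ vertices $u_a,v_a,b^+,b^-$, with arcs
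$$u_a\to b^{s_{ab}},\qquad b^{-s_{ab}}\to v_a.$$
Let $d(x,y)=0$ if $y$ is reachable from $x$, including $y=x$, and let $d(x,y)=1$ otherwise. This is a quasi-metric, and $d(u_a,v_a)=1$.

Suppose (1) holds with finite $D$. By **N2a** and **N3**, $F$ vanishes on the cone generated by the vectors $\phi(y)-\phi(x)$ of the arcs $x\to y$. The vector $\phi(v_a)-\phi(u_a)$ lies outside this cone. Farkas' lemma gives a linear functional $\ell_a$ that is positive on this vector and non-positive on the cone. Thus
$$\ell_a(\phi(b^{s_{ab}}))\le\ell_a(\phi(u_a))<\ell_a(\phi(v_a))\le\ell_a(\phi(b^{-s_{ab}})).$$
The matrix with entries $\ell_a(\phi(b^-)-\phi(b^+))$ has signs $s_{ab}$ and rank at most $n$. Hence $n=\Omega(p)$. Take $p=\lfloor N/4\rfloor$ and add isolated vertices as needed. ∎
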